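\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\eps}{\varepsilon}

\title{Nearly Tight Matrix-Vector Query Bounds for Structured Matrix Recovery over Worst-Case Polynomial-Size Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $B$ be an unknown nonnegative combination of $d$ known $n\times n$ positive semidefinite matrices, with $I\preceq B\preceq\kappa I$. Jambulapati, Shiragur and Sidford (2018) recover a spectral approximation of $B$ from a number of products $x\mapsto Bx$ that is polylogarithmic in $n$, $d$ and $\kappa$. We determine how far the dependence on $\kappa$ can be improved. For randomized algorithms in exact arithmetic, and worst-case dictionaries of size $n^4\le d\le \mathrm{poly}(n)$, we prove the following.
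\begin{itemize}
\item Up to $\mathrm{polylog}(n)$ factors, the number of products needed to recover a $2$-approximation of $B$, or to solve one linear system in $B$ to relative error $1/2$ in the $B$-norm, is
\[
\min\{\,\log\kappa,\ \ \sqrt n+\log\log\kappa,\ \ n\,\}.
\]
\item For $r\le n/4$ and $\kappa=2n^{40r}$, an algorithm with $r$ rounds of adaptivity needs $\Omega(n/r)$ products, even if $B$ is also a symmetric $M$-matrix.
\item For approximation factors $\alpha\ge n^{\sqrt n}$ and $\kappa\ge\alpha^2$, the complexity is $\min\{n,\ n\log n/\log\alpha+\log(\log\kappa/\log\alpha)\}$ up to constant factors.
\end{itemize}
The lower bounds come from two explicit rank-one dictionaries. The upper bounds use a Newton iteration driven by very coarse sketches. They count queries only, and we do not implement them in polynomial time.
\end{abstract}

\section{Introduction}

A \emph{dictionary} is a list $\cM=\{M_1,\dots,M_d\}$ of $n\times n$ positive semidefinite (PSD) matrices. Its nonnegative combinations form a class of structured matrices. Graph Laplacians arise in this way from edges, and the matrices $A^\top WA$ of weighted least squares arise from the rows of $A$. Jambulapati, Shiragur and Sidford \cite{JSS18} showed that every such class can be learned: $\widetilde O(1)$ adaptive products with an unknown member $B$ yield a spectral approximation of $B$. Their Matrix Recovery Theorem builds on the sparsifier of Lee and Sun \cite{LS17} and underlies their solvers for perturbed Laplacians and inverse $M$-matrices. It was later sharpened in \cite{JLMSST23}.

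Both versions use a homotopy method in the style of \cite{LMP13,KLMMS14}. When $I\preceq B\preceq\kappa I$, they approximate regularized versions of $B$ in $\Theta(\log\kappa)$ stages, and each stage preconditions the next. This leaves two questions.

\paragraph{The Condition Number:} The notation $\widetilde O(1)$ hides the number of stages. For weights with $n$ bits, the resulting bound is no better than reading all of $B$ with $n$ products. Yet the size of a spectral sparsifier does not depend on the weights. Can recovery be done with $\mathrm{polylog}(nd)$ products for every $\kappa$? If not, can it at least be done with $o(n)$?

\paragraph{Adaptivity:} The streaming sparsifier of \cite{KLMMS14} runs a similar homotopy on measurements fixed in advance. Can the products with $B$ also be made in one round, or in a few?

\medskip
For general dictionaries of polynomial size, all of these questions have negative answers, and we find the complexity up to $\mathrm{polylog}(n)$ factors. Ignoring those factors, it has four regimes.
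\begin{center}
\begin{tabular}{l|cccc}
Range of $\log\kappa$ & $[1,\sqrt n]$ & $[\sqrt n,\,e^{\sqrt n}]$ & $[e^{\sqrt n},\,e^{n}]$ & $[e^n,\infty)$\\ \hline
Products & $\log\kappa$ & $\sqrt n$ & $\log\log\kappa$ & $n$
\end{tabular}
\end{center}
So the homotopy is nearly optimal until $\log\kappa$ reaches $\sqrt n$. Past that point it can be beaten: at $\kappa=2^n$, for example, $O(\sqrt n\log^2n)$ products suffice. The dependence on $\kappa$ later returns, and no bound of the form $o(n)$ holds for all $\kappa$.

The first lower bound hides a vector $s$ on which $B$ nearly vanishes. The coordinates of $s$ lie on $\ell$ scales, with about $n/\ell$ coordinates on each. Every coordinate has only $n$ possible values, which keeps the dictionary small. Wishart noise ensures that, in an amortized sense, a round reveals one scale and each product reveals $O(\ell\log n)$ further bits. The two effects balance at $\ell=\sqrt n$. The second lower bound uses spikes whose sizes fall so quickly that a harmless perturbation of one spike hides all the smaller ones.

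For the upper bound, $k$ random products estimate a quadratic form on $e^{O(n\log n)}$ test vectors at once, within a factor $e^{O(n\log n/k)}$ for $k\le n$. Such crude estimates suffice for a Newton step that shrinks $\log\kappa$ by a constant factor, until it is of order $n\log n/k$. We then switch to the homotopy. The two costs again balance near $\sqrt n$.

We remark that lower bounds are known for solving unstructured positive definite systems. They grow like $\sqrt\kappa$ in high enough dimension \cite{BHSW20,DEM26}, and by \cite{JSS18} such growth is impossible for a small dictionary. We use the Wishart elimination argument of \cite{BHSW20}, and the idea of bounding likelihood ratios for a planted vector from \cite{SAR18}. Amsel et al.\ \cite{AAC25} showed that approximation from a finite family $\mathcal F$ in the Frobenius norm takes $\widetilde\Theta(\sqrt{\log|\mathcal F|})$ products. Our $\sqrt n$ resembles this bound but has a different source. Frobenius error does not control small eigenvalues, and our problem is easy when $B$ is well conditioned. Limits on adaptivity are known in other measurement models, for low-rank recovery \cite{KW23} and for sketches of weighted incidence matrices \cite{CKL22}. We know of no earlier lower bound for dictionary recovery that grows with $\kappa$, and of no earlier $o(n)$ upper bound for general polynomial-size dictionaries at $\kappa=2^n$.

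Our lower bounds concern specially built dictionaries and products with $B$ only. They say nothing about the Laplacian dictionary or about algorithms that can apply $B^{-1}$. We leave open whether $\widetilde O(\sqrt n)$ products can be attained in polynomial time, and what the exact logarithmic factors are.

\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:main} derives the main bounds from the technical theorems. We prove the lower bounds in Section~\ref{sec:lower} and give the coarse algorithm in Section~\ref{sec:coarse}. Appendix~\ref{sec:refine} contains the version of the homotopy that we need.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{Basics}: Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_B=\sqrt{x^\top Bx}$, and $X\bullet Y=\tr(XY)$ for symmetric $X,Y$. Throughout, $n$ and $\kappa$ exceed a sufficiently large constant.

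\noindent\textbf{Dictionaries}: We let $\cM(w)=\sum_iw_iM_i$ and $\cone(\cM)=\{\cM(w):w\in\R^d_{\ge0}\}$.

\noindent\textbf{$M$-Matrices}: A symmetric $M$-matrix is, for us, a positive definite matrix whose off-diagonal entries are nonpositive.

\noindent\textbf{Wishart Matrices}: $\mathcal W_D(\Sigma)$ is the law of $XX^\top$, where $X$ has $D$ independent $\cN(0,\Sigma)$ columns.

\subsection{Query Model}

An algorithm submits vectors $x\in\R^n$ and receives $Bx$ exactly. It may use randomness and unlimited (measurable) computation. In each \emph{round} it submits a batch of queries that depends on the answers from earlier rounds. Bounds on queries and rounds are worst-case.

In the lower bounds we draw $B$ at random and fix the algorithm's coins. We extend the algorithm arbitrarily, within its query and round limits, to answers that violate the promise. If it makes at most $q<n$ queries, we may assume it makes exactly $q$ orthonormal queries $v_1,\dots,v_q$. To arrange this, apply Gram--Schmidt, drop redundant queries, and pad the last round. None of these steps adds a round.

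\subsection{Gaussian Facts}

\begin{fact}[{\cite[Theorem II.13]{DS01}}]\label{fact:ds}
If $X$ is an $n\times D$ standard Gaussian matrix with $D\ge n$, then with probability at least $1-2e^{-t^2/2}$ all its singular values lie within $\sqrt n+t$ of $\sqrt D$.
\end{fact}

\begin{fact}[\cite{RA15}]\label{fact:trace}
Let $X\succeq0$, let $\eta,\delta\in(0,1)$, and let $k\ge8\eta^{-2}\log(2/\delta)$. With probability at least $1-\delta$, the average of $g^\top Xg$ over $k$ independent vectors $g\sim\cN(0,I)$ lies in $(1\pm\eta)\tr X$.
\end{fact}

We also use the following standard consequence of the chain rule for relative entropy.

\begin{lemma}[\textbf{Adaptive Shifts}]\label{lem:shift}
Let $g\sim\cN(0,I)$. For a bounded number of steps, a procedure chooses a vector $\phi_i$ and a number $\beta_i$ as functions of its earlier observations. In one experiment it observes $\phi_i^\top g$, and in another it observes $\phi_i^\top g+\beta_i$. Suppose that for every history there is a vector $\Gamma$ with $\|\Gamma\|\le\eta$ such that $\beta_i=\phi_i^\top\Gamma$ for all steps of that history. Then the two laws of the observations are within total variation distance $\eta/2$.
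\end{lemma}

\begin{proof}
Apply Gram--Schmidt to the $\phi_i$, and apply the same operations to the $\beta_i$ and the observations. The relation $\beta_i=\phi_i^\top\Gamma$ is preserved. So a measurement that reduces to $\phi_i=0$ also has $\beta_i=0$, and can be dropped. The remaining $\phi_i$ are orthonormal. Given the past, each observation is $\cN(0,1)$ in one experiment and $\cN(\beta_i,1)$ in the other. The relative entropy is therefore $\frac12\E\sum_i\beta_i^2$, which is at most $\eta^2/2$ by Bessel's inequality. Now apply Pinsker's inequality.
\end{proof}

\section{Overview of Results}\label{sec:results}

We study the query version of the problem solved by the Matrix Recovery Theorem of \cite{JSS18}.

\begin{problem}[\textbf{Dictionary Recovery}]\label{prob}
We are given a dictionary $\cM$ of size at most $d$, numbers $\kappa$ and $\gamma\in(0,1]$, and query access to a symmetric matrix $B$. We are promised that $I\preceq B\preceq\kappa I$ and that $\gamma B\preceq\cM(w^*)\preceq B$ for some $w^*\ge0$. There are two tasks.
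\begin{itemize}
\item \emph{$\alpha$-recovery:} output any matrix $H$ with $B\preceq H\preceq\alpha B$.
\item \emph{Solving:} given $b$, output $x$ with $\|x-B^{-1}b\|_B\le\frac12\|B^{-1}b\|_B$.
\end{itemize}
\end{problem}

Unless $\gamma$ is mentioned we take $\gamma=1$, which means $B\in\cone(\cM)$. Let $Q_\alpha(n,d,\kappa)$ and $Q_{\rm solve}(n,d,\kappa)$ be the numbers of products needed for success probability $2/3$, maximized over dictionaries. A $2$-recovery $H$ gives the solution $x=H^{-1}b$, so $Q_{\rm solve}\le Q_2$.

The theorem of \cite{JSS18} also assumes a crude approximation of $B$ in the cone. Our hard dictionaries have $I$ in their cones, so they meet this assumption with ratio $\kappa$. The other operations in its running time involve only the dictionary, and are free here.

Our main result is the following. In the next three statements $C\ge4$ is fixed, $n^4\le d\le n^C$, and constants may depend on $C$.

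\begin{theorem}[\textbf{Query Complexity of Recovery and Solving}]\label{thm:main}
Both $Q_2(n,d,\kappa)$ and $Q_{\rm solve}(n,d,\kappa)$ are
\[
\Omega\Big(\min\Big\{\frac{\log\kappa}{\log\log\kappa},\ \sqrt n+\log\log\kappa,\ n\Big\}\Big)
\]
and
\[
O\Big(\min\big\{\log\kappa\cdot\log^3n,\ \sqrt n\log^2n+\log\log\kappa,\ n\big\}\Big).
\]
\end{theorem}

The two bounds are within a factor $O(\log^4n)$ for every $\kappa$. For coarse approximations we obtain bounds that match up to constants.

\begin{theorem}[\textbf{Query Complexity of Coarse Recovery}]\label{thm:coarsetight}
If $\alpha\ge n^{\sqrt n}$ and $\kappa\ge\alpha^2$, then
\[
Q_\alpha(n,d,\kappa)=\Theta\Big(\min\Big\{n,\ \frac{n\log n}{\log\alpha}+\log\frac{\log\kappa}{\log\alpha}\Big\}\Big).
\]
\end{theorem}

\begin{corollary}[\textbf{Rounds Versus Products}]\label{cor:rounds}
Let $1\le r\le n/4$ and $\kappa=2n^{40r}$. For some dictionary, every $r$-round algorithm for $2$-recovery or solving needs $\Omega(n/r)$ products in total, even if $B$ is a symmetric $M$-matrix. If $\log^4n\le r\le\sqrt n$, then $O(n\log^3n/r)$ products in $r$ rounds suffice for every dictionary.
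\end{corollary}

These results rest on two constructions, which we give in Section~\ref{sec:lower}.

\begin{theorem}[\textbf{Hidden Near-Null Vector}]\label{thm:lb1}
Let $2\le\ell\le n/2$ be an integer, $\alpha\ge2$, and $\kappa\ge\alpha n^{20\ell}$. There is a dictionary of at most $n^4$ rank-one matrices for which every algorithm for $\alpha$-recovery or solving with at most $\ell/2$ rounds needs
\[
\Omega\Big(\frac{n\log n}{\ell\log n+\log\alpha}\Big)
\]
products. This holds even if $B$ is promised to be a symmetric $M$-matrix.
\end{theorem}

\begin{theorem}[\textbf{Masked Spikes}]\label{thm:lb2}
There is an absolute constant $C_0$ with the following property. Let $1\le q\le n/20$ be an integer, $\alpha\ge2$, and $\log\kappa\ge C_04^q(n\log n+\log\alpha)$. Then there is a dictionary of at most $n^4$ rank-one matrices for which $\alpha$-recovery and solving each need more than $q$ products.
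\end{theorem}

The matching algorithm, given in Section~\ref{sec:coarse}, works for every $d$ and $\gamma$.

\begin{theorem}[\textbf{Coarse Recovery}]\label{thm:coarse}
If $\kappa\ge\alpha\ge(n^4d/\gamma)^4$, then $\alpha$-recovery can be done with probability at least $1-n^{-2}$ using
\[
O\Big(1+\frac{n\log(nd)}{\log\alpha}+\log\frac{\log\kappa}{\log\alpha}\Big)
\]
products in $O(1+\log(\log\kappa/\log\alpha))$ rounds.
\end{theorem}

We finish with the homotopy of \cite{JSS18,JLMSST23}. The next lemma is essentially theirs. We prove it in Appendix~\ref{sec:refine} because we need a query bound that is linear in $\log\alpha$.

\begin{lemma}[\textbf{Refinement}]\label{lem:refine}
Let $\alpha\ge2$ and $\eps\in(0,1/2]$. Given $H$ with $B\preceq H\preceq\alpha B$, one can find $w\ge0$ with $(1-\eps)\gamma B\preceq\cM(w)\preceq B$ with probability at least $1-n^{-2}$. This takes $(2/\eps\gamma)^{O(1)}\log\alpha\cdot\log^2n\cdot\log(nd)$ products in $(2/\eps\gamma)^{O(1)}\log\alpha\cdot\log^2n$ rounds.
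\end{lemma}

\section{Query Bounds for Solvers and Structured Recovery}\label{sec:main}

Here we deduce the first three results of Section~\ref{sec:results} from the last four.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, $n$ products reveal $B$. Lemma~\ref{lem:refine} with $H=\kappa I$ and $\eps=1/2$ gives the $2$-recovery $2\cM(w)$ from $O(\log\kappa\log^3n)$ products. If $\log\kappa>\sqrt n/\log n$, we can first apply Theorem~\ref{thm:coarse} with $\log\alpha=\sqrt n/\log n$ and then refine. This takes $O(\sqrt n\log^2n+\log\log\kappa)$ products.

For the lower bound, let $\ell$ be the largest integer with $\ell^2\le n$ and $2\ell^{40\ell}\le\kappa$. Then
\[
\ell=\Theta(\min\{\log\kappa/\log\log\kappa,\ \sqrt n\}).
\]
Apply Theorem~\ref{thm:lb1} in dimension $\ell^2$ with $\alpha=2$. Pad $B$ with an identity block, and add the corresponding matrices $e_ie_i^\top$ to the dictionary. An algorithm with at most $\ell/2$ products has at most $\ell/2$ rounds, so by the theorem it needs $\Omega(\ell)$ products. Hence every algorithm needs $\Omega(\ell)$ products. This proves the claim when $\log\log\kappa\le\sqrt n$.

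If $\log\log\kappa>\sqrt n$, let $q=\lfloor\min\{n/20,\frac12\log\log\kappa\}\rfloor$. Then $4^q\le(\log\kappa)^{0.7}$ and $(\log\kappa)^{0.3}\ge e^{0.3\sqrt n}$. So Theorem~\ref{thm:lb2} applies with $\alpha=2$ and gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarsetight}]
The upper bound follows from Theorem~\ref{thm:coarse} and the trivial bound $n$. For the lower bound, put $x=n\log n/\log\alpha\le\sqrt n$ and $y=\log(\log\kappa/\log\alpha)$.

Theorem~\ref{thm:lb1} applies with $\ell=\lfloor\sqrt n/20\rfloor$, since $\alpha n^{20\ell}\le\alpha^2$. It gives $Q_\alpha\ge\min\{\ell/2,\Omega(x)\}=\Omega(x)$, and in particular $Q_\alpha\ge1$. Next,
\[
\log\frac{\log\kappa}{n\log n+\log\alpha}=y-\log(1+x)\ge y-x .
\]
So Theorem~\ref{thm:lb2} gives $Q_\alpha\ge\min\{n/20,(y-x)/\log4\}-O(1)$. These three bounds imply $\min\{n,x+y\}=O(Q_\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounds}]
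The lower bound is Theorem~\ref{thm:lb1} with $\ell=2r$ and $\alpha=2$. For the upper bound take $\log\alpha=r/(C'\log^2n)$, with $C'$ a large constant. Theorem~\ref{thm:coarse} uses $O(n\log^3n/r)$ products in $O(\log n)$ rounds. Lemma~\ref{lem:refine} then uses $O(r\log n)$ products in at most $r/2$ rounds, and $r\le n/r$.
\end{proof}

\section{Building Hard Dictionaries}\label{sec:lower}

The first three subsections prove Theorem~\ref{thm:lb1}. We reduce both tasks to identifying a hidden vector, describe the law of each answer, and then bound how many vectors an algorithm can tell apart. Section~\ref{sec:spikes} proves Theorem~\ref{thm:lb2}.

\subsection{A Near-Null Vector on Many Scales}

Index the coordinates by $0,\dots,n-1$. Let $m=\lfloor(n-1)/\ell\rfloor$, so that $m\ell\ge n/2$. Fix disjoint blocks $J_1,\dots,J_\ell\subseteq\{1,\dots,n-1\}$ of size $m$, and set
\[
K=n^5,\qquad D=n^4,\qquad \Delta_j=\sqrt\alpha\,K^j .
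\]
Let $\cS$ be the set of vectors $s$ with $s_0=\Delta_{\ell+1}$, with $s_i\in\{0,\Delta_j,\dots,(n-1)\Delta_j\}$ for $i\in J_j$, and with all other coordinates zero. Thus $|\cS|=n^{m\ell}$. The random instance is
\[
s\text{ uniform in }\cS,\qquad \Sigma=(I+ss^\top)^{-1},\qquad G\sim\mathcal W_D(\Sigma),\qquad B=G/D.
\]
By Fact~\ref{fact:ds} with $t=\sqrt n$, with probability at least $1-2e^{-n/2}$ we have
\begin{equation}\label{eq:good}
(1-5n^{-3/2})\Sigma\preceq B\preceq(1+5n^{-3/2})\Sigma .
\end{equation}

\begin{lemma}\label{lem:instance}
There are a dictionary $\cM$ of at most $n^4$ rank-one matrices and an orthogonal matrix $O$, both independent of $s$, such that \eqref{eq:good} implies the following.
\begin{enumerate}
\item $B\in\cone(\cM)$ and $I\preceq4s_0^2B\preceq\alpha n^{20\ell}I$.
\item $OBO^\top$ is a symmetric $M$-matrix.
\item The vector $s$ is determined by any $\alpha$-recovery of $B$, and by any valid output of the solving task for $b=e_0/s_0$.
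\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ have rows $a_0=e_0/s_0$ and $a_i=e_i-(s_i/s_0)e_0$ for $i\ge1$. Then $Ts=e_0$, and $Te_i=e_i$ for $i\ge1$. The vector $h=Te_0$ satisfies $\|h\|^2\le(1+n^3\Delta_\ell^2)/s_0^2\le2n^{-7}$. We have $T(I+ss^\top)T^\top=I+hh^\top$, and hence $\Sigma=T^\top(I+hh^\top)^{-1}T$. By \eqref{eq:good},
\[
B=T^\top ZT\qquad\text{with}\qquad\|Z-I\|\le6n^{-3/2}.
\]

(1) Each row of $Z-I$ has $\ell_1$ norm at most $6/n$, so $Z$ is diagonally dominant with positive diagonal. It is therefore a nonnegative combination of the matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$. So $B$ is a nonnegative combination of the $a_ia_i^\top$ and $(a_i\pm a_j)(a_i\pm a_j)^\top$. Let $\cM$ consist of all these matrices as $s$ ranges over $\cS$. At most $n^2$ distinct vectors occur as some $a_i$, so $|\cM|\le n^2+2\binom{n^2}{2}=n^4$. The eigenvalues of $B$ lie in $[1/(4s_0^2),2]$, and $8s_0^2=8\alpha n^{10\ell+10}\le\alpha n^{20\ell}$.

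(2) Since $T=I-e_0e_0^\top+he_0^\top$, we have $\|B-(I-e_0e_0^\top)\|=O(n^{-3/2})<1/n$. Choose $O$ with $Oe_0=\mathbf 1/\sqrt n$. Every entry of $OBO^\top$ differs by less than $1/n$ from the corresponding entry of $I-\mathbf 1\mathbf 1^\top/n$. So the off-diagonal entries are negative.

(3) Suppose $B\preceq H\preceq\alpha B$. Then $s^\top Hs\le2\alpha$. For any other $u\in\cS$ we have $(Tu)_i=u_i-s_i$ for $i\ge1$, so $u^\top Hu\ge\Delta_1^2/2>2\alpha$. Thus $s$ is the unique minimizer of $u^\top Hu$ over $\cS$.

Now let $x$ be a valid solution for $b=e_0/s_0=T^\top e_0$, and let $z=Tx$. Then $\|z-Z^{-1}e_0\|_Z\le\frac12\|Z^{-1}e_0\|_Z$, which gives $\|z-e_0\|\le2/3$. The number $z_0=x_0/s_0$ is known, and for $i\ge1$ we have $|x_i/z_0-s_i|=|z_i/z_0|\le2<\Delta_1/2$. So rounding recovers $s$.
\end{proof}

A known scaling and a known rotation do not affect queries or rounds. It therefore suffices to prove the bound of Theorem~\ref{thm:lb1} for deterministic algorithms that query $G$ and output $s$ with probability at least $1/2$. From here on we do not condition on \eqref{eq:good}.

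\subsection{The Law of One Answer}

Let $V_t=\operatorname{span}(v_1,\dots,v_t)$, and let $P_t$ be the orthogonal projection onto $V_t^\perp$. We run Cholesky elimination along the queries on both $G_0=G$ and $\Sigma_0=\Sigma$:
\[
c_t=\frac{G_{t-1}v_t}{\sqrt{v_t^\top G_{t-1}v_t}},\quad G_t=G_{t-1}-c_tc_t^\top,\qquad
f_t=\frac{\Sigma_{t-1}v_t}{\sqrt{v_t^\top\Sigma_{t-1}v_t}},\quad \Sigma_t=\Sigma_{t-1}-f_tf_t^\top .
\]
Since $Gv_t=\sum_{i\le t}c_ic_i^\top v_t$, the first $t$ answers and the vectors $c_1,\dots,c_t$ determine each other. We regard $c_t\in V_{t-1}^\perp$ as the $t$-th answer. The next lemma is the adaptive form of the Bartlett decomposition, as used in \cite{BHSW20} for identity covariance.

\begin{lemma}\label{lem:bartlett}
Given $s$ and $c_1,\dots,c_{t-1}$, the answer $c_t$ has the law of $\chi f_t+\Sigma_t^{1/2}g$. Here $\chi$ is a chi variable with $D-t+1$ degrees of freedom and $g\sim\cN(0,I)$ is independent of it.
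\end{lemma}

\begin{proof}
We show by induction that $G_{t-1}$ has conditional law $\mathcal W_k(\Sigma_{t-1})$, where $k=D-t+1$. Assume this for $t$. Write $G_{t-1}=XX^\top$ with $X=f_t\xi^\top+Y$, where $\xi\sim\cN(0,I_k)$ and $Y$ is independent of $\xi$ with independent $\cN(0,\Sigma_t)$ columns. We have $Y^\top v_t=0$ and $f_t^\top v_t>0$. With $u=\xi/\|\xi\|$ this gives
\[
c_t=Xu=\|\xi\|f_t+Yu,\qquad G_t=Y(I-uu^\top)Y^\top .
\]
Given $\xi$, the vector $Yu$ and the matrix $G_t$ are independent, with laws $\cN(0,\Sigma_t)$ and $\mathcal W_{k-1}(\Sigma_t)$. These laws do not depend on $\xi$, which proves both the lemma and the inductive step.
\end{proof}

Put $p_t=P_ts$ and $\rho_t=\sqrt{1+\|p_t\|^2}$. Using $p_{t-1}=p_t+(v_t^\top s)v_t$ and $\rho_{t-1}^2=\rho_t^2+(v_t^\top s)^2$, induction on $t$ gives
\begin{equation}\label{eq:formula}
\Sigma_t=P_t-\frac{p_tp_t^\top}{\rho_t^2},\qquad
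f_t=\frac{\rho_t}{\rho_{t-1}}\,v_t-\frac{v_t^\top s}{\rho_{t-1}}\cdot\frac{p_t}{\rho_t}.
\end{equation}
For fixed queries, we write $f_t(s)$ to show the dependence on $s$.

The key point is that an approximation of $s$ at the scale $\dist(s,V_t)$ predicts the next answer. The loss in likelihood is a single factor of order $s_0$, although the answer has up to $n$ coordinates.

\begin{lemma}\label{lem:density}
Suppose $\|s-\hat s\|\le\dist(s,V_t)/(4n^{5/2})$. Then at every point of $V_{t-1}^\perp$, the conditional density of $c_t$ is at most $10s_0$ times the density of
\[
\cN\big(\sqrt{D-t}\,f_t(\hat s),\ (1+1/n)P_{t-1}\big).
\]
\end{lemma}

\begin{proof}
Let $\mu=\sqrt{D-t}\,f_t(s)$ and $\hat\mu=\sqrt{D-t}\,f_t(\hat s)$. We first compare them. Put $\delta=\|s-\hat s\|/\rho_t\le1/(4n^{5/2})$. Recall that $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|$. So replacing $s$ by $\hat s$ moves each of the unit vectors $(1,p_{t-1})/\rho_{t-1}$ and $(1,p_t)/\rho_t$ by at most $2\delta$.

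The coefficients $v_t^\top s/\rho_{t-1}$ and $\rho_t/\rho_{t-1}$ in \eqref{eq:formula} are the component of the first unit vector along $v_t$ and the norm of its remainder. As a point of $\R^2$, this pair therefore moves by at most $2\delta$. The coefficients have absolute value at most one, and they multiply orthogonal vectors of norm at most one. Hence $\|f_t(s)-f_t(\hat s)\|\le4\delta$, and $\|\mu-\hat\mu\|^2\le16\delta^2D\le1/n$.

Let $\nu=n-t+1$. By Lemma~\ref{lem:bartlett}, $c_t=F(\chi,g')$, where $g'\sim\cN(0,I_{\nu-1})$ and $F:\R^\nu\to V_{t-1}^\perp$ is linear, has first column $f_t$, and satisfies $FF^\top=\Sigma_{t-1}$. By \eqref{eq:formula}, $\|F\|\le1$ and $|\det F|=1/\rho_{t-1}$.

The logarithm of the density of $\chi$ has second derivative at most $-1$ and is maximized at $\sqrt{D-t}$. The maximum of the density tends to $\pi^{-1/2}$ by Stirling's formula, so it is below $1$. Thus the density of $\chi$ at $x$ is at most $\exp(-(x-\sqrt{D-t})^2/2)$. It follows that the density of $c_t$ at $c$ is at most
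\[
\sqrt{2\pi}\,\rho_{t-1}\,(2\pi)^{-\nu/2}\exp(-\|c-\mu\|^2/2).
\]
Finally,
\[
\|c-\hat\mu\|^2\le(1+1/n)\|c-\mu\|^2+(1+n)\|\mu-\hat\mu\|^2\le(1+1/n)(\|c-\mu\|^2+1),
\]
and $(1+1/n)^{\nu/2}\le\sqrt e$. So the ratio of the two densities is at most $e\sqrt{2\pi}\,\rho_0\le10s_0$.
\end{proof}

\subsection{Counting Descriptions}

We now show that a short string, together with past answers, supplies a suitable $\hat s$ for every round. Suppose the algorithm makes $q$ queries in $r\le\ell/2$ rounds. Let $U_i$ be the span of the queries of rounds $1,\dots,i$. It is determined by the answers of the rounds before $i$.

\begin{lemma}\label{lem:advice}
There are a set $\mathcal A$ of at most $2^nK^{\ell q}n^{mr}$ strings and a decoding rule with the following property. For every $s\in\cS$ and every transcript, there is a string $a\in\mathcal A$ such that for each $i\le r$ the rule maps $(a,U_1,\dots,U_i)$ to a vector $\hat s^{\,i}$ with
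\[
\|s-\hat s^{\,i}\|\le\dist(s,U_i)/(4n^{5/2}).
\]
\end{lemma}

\begin{proof}
Let $s^{[j]}$ be $s$ with the blocks $J_1,\dots,J_j$ set to zero. Then $s^{[0]}=s$, the vector $s^{[\ell]}=s_0e_0$ is known, and $\|s-s^{[j]}\|\le n^{3/2}\Delta_j$.

Let $j_i$ be the least $j\in\{0,\dots,\ell-1\}$ with $\dist(s,U_i)<\Delta_{j+1}/4$, or $\ell$ if there is none. With $j_0=\ell$, this sequence is nonincreasing. Define $\hat s^{\,i}=s^{[\max\{j_i-1,0\}]}$. If $j_i\le1$ then $\hat s^{\,i}=s$. Otherwise $\dist(s,U_i)\ge\Delta_{j_i}/4$, so
\[
\|s-\hat s^{\,i}\|\le n^{3/2}\Delta_{j_i}/K\le4n^{-7/2}\dist(s,U_i),
\]
which is small enough.

The string first records $(j_1,\dots,j_r)$. There are at most $\binom{\ell+r}{r}\le2^n$ such sequences. For each round $i$ it then records two items.

The first item specifies $s^{[j]}$ given $s^{[k]}$ and $U_i$, where $j=j_i$ and $k=j_{i-1}$. If $j=k$ there is nothing to specify. Otherwise consider all $u\in\cS$ with $u^{[k]}=s^{[k]}$ and $\dist(u,U_i)<\Delta_{j+1}/4$, and keep one representative for each value of $u^{[j]}$. The representatives are pairwise at distance at least $\Delta_{j+1}$. Their projections onto $U_i$ are therefore pairwise at distance at least $\Delta_{j+1}/2$, and they lie in a ball of radius $n^{3/2}\Delta_k$. Since $\dim U_i\le q$, comparing volumes bounds their number by
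\[
\big(1+4n^{3/2}K^{k-j-1}\big)^q\le K^{(k-j)q}.
\]
The first item is the position of $s^{[j]}$ in the lexicographic list of these values.

The second item gives the entries of $s$ on the block $J_{j_i}$, if $j_i\ge1$. It has $n^m$ possible values, and together with $s^{[j_i]}$ it determines $\hat s^{\,i}$.

Since $\sum_i(j_{i-1}-j_i)\le\ell$, the number of strings is as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
We may assume $q<n$. Let $\pi_s$ be the density of the transcript $\omega=(c_1,\dots,c_q)$ given $s$, with respect to iterated Lebesgue measure on the spaces $V_{t-1}^\perp$.

For each $a\in\mathcal A$ we define a probability density $\psi_a$ on transcripts that does not depend on $s$. At the start of round $i$, decode $\hat s^{\,i}$ from $a$ and $U_1,\dots,U_i$, using $0$ if decoding fails. Then draw each answer of that round from the Gaussian of Lemma~\ref{lem:density} with $\hat s=\hat s^{\,i}$.

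If query $t$ belongs to round $i$, then $\dist(s,V_t)\ge\dist(s,U_i)$. So Lemmas~\ref{lem:density} and~\ref{lem:advice} give, for every $s$ and $\omega$,
\[
\pi_s(\omega)\le(10s_0)^q\sum_{a\in\mathcal A}\psi_a(\omega).
\]
The sets $\Omega_s$ of transcripts on which the algorithm outputs $s$ are disjoint. Therefore
\[
\frac12\le\frac1{|\cS|}\sum_{s\in\cS}\int_{\Omega_s}\pi_s
\le\frac{(10s_0)^q|\mathcal A|}{n^{m\ell}}
\le2^n\big(10\sqrt\alpha\,n^{10\ell+5}\big)^q\,n^{-n/4},
\]
where we used $m(\ell-r)\ge m\ell/2\ge n/4$. Taking logarithms proves the theorem.
\end{proof}

\subsection{Spikes That Mask One Another}\label{sec:spikes}

We now prove Theorem~\ref{thm:lb2}. Let $\mathcal C$ consist of the $n^2$ vectors $(1,x,\dots,x^{n-1})$ with $x\in\{1/n^2,2/n^2,\dots,1\}$, and let $\tau=n^{-3n}$.

\begin{lemma}\label{lem:moment}
If $\|v\|\ge1$ and $a$ is uniform in $\mathcal C$, then $\Pr[\,|a^\top v|<\tau\,]\le1/n$.
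\end{lemma}

\begin{proof}
View $v$ as the coefficient vector of a polynomial of degree less than $n$. Suppose it has absolute value below $\tau$ at $n$ of the grid points. Lagrange interpolation then gives $\|v\|_1\le n\tau(2n^2)^{n-1}<1$, a contradiction.
\end{proof}

Set $\Lambda=n^{4nq}$, $R_{q+1}=\alpha n^6\Lambda^2$, and $R_j=R_{j+1}^3$ for $j=q,\dots,1$. Draw $a_1,\dots,a_q$ uniformly from $\mathcal C$ and $g_1,\dots,g_q$ from $\cN(0,I)$, all independently. For $\sigma\in\{0,1\}$ define
\[
L_j=R_j^2a_ja_j^\top+R_j(a_jg_j^\top+g_ja_j^\top)+n^3I,\qquad
F_t=\sum_{j\le t}L_j,\qquad B_\sigma=F_q+\sigma R_{q+1}^2I .
\]

\begin{lemma}\label{lem:instance2}
There is a fixed dictionary of at most $n^4$ rank-one matrices such that, with probability $1-o(1)$, the following hold. The matrices $B_0$ and $B_1$ lie in its cone and satisfy $I\preceq B_\sigma\preceq n^2R_1^2I$. Moreover, $\sigma$ is determined by any $\alpha$-recovery of $B_\sigma$, and by any valid solution when $b$ is the last standard basis vector.
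\end{lemma}

\begin{proof}
With probability $1-o(1)$, every entry $g_{j,i}$ has absolute value at most $n/2$. Expanding the right side verifies that
\[
L_j=\sum_{i}\sum_{\pm}\frac{1\pm g_{j,i}/n}{2n}\,(R_ja_j\pm n^2e_i)(R_ja_j\pm n^2e_i)^\top ,
\]
and the weights are then nonnegative. Take as the dictionary these rank-one matrices, for all $j$, $i$, signs and $a_j\in\mathcal C$, together with the $e_ie_i^\top$. Its size is at most $2qn^3+n\le n^4$. We have $L_j\succeq n^3I-g_jg_j^\top\succeq I$ and $\|L_j\|\le2nR_j^2$, which gives the eigenvalue bounds.

Let $x_j$ be the grid point of $a_j$, and let $z$ be the coefficient vector of $x^{n-1-q}\prod_j(x-x_j)$. Then $a_j^\top z=0$ for all $j$, $b^\top z=1$, and $\|z\|\le2^q$. Hence
\[
b^\top B_0^{-1}b\ge\frac1{z^\top B_0z}\ge\frac1{n^44^q},\qquad b^\top B_1^{-1}b\le\frac1{R_{q+1}^2}.
\]
The ratio of these two thresholds exceeds $3\alpha$. An $\alpha$-recovery determines $b^\top B_\sigma^{-1}b$ within a factor $\alpha$. A valid solution $x$ has $b^\top x\in(1\pm\frac12)b^\top B_\sigma^{-1}b$ by Cauchy--Schwarz.
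\end{proof}

Since $\log(n^2R_1^2)=O(3^q(nq\log n+\log\alpha))$, these instances meet the promise when $C_0$ is large enough.

In this subsection let $A_k=[a_1,\dots,a_k]$, and let $W_k=[v_1,\dots,v_k]$ be the matrix of the first $k$ queries. Call query $k$ \emph{regular} if $|\det(A_k^\top W_k)|\ge\tau^k$. Since $\|A_k\|\le n$, a regular query satisfies
\begin{equation}\label{eq:regular}
\|(A_k^\top W_k)^{-1}\|\le n^{k-1}\tau^{-k}\le\Lambda .
\end{equation}
The \emph{$t$-transcript} is the list of answers to the first $t$ queries, cut off just before the first irregular query is answered. The next lemma says that the first $t$ spikes hide everything else from it.

\begin{lemma}\label{lem:mask}
Fix $a_1,\dots,a_q$, $\sigma$, and $1\le t\le q$. The $t$-transcripts on the inputs $F_t$ and $B_\sigma$ are within total variation distance $n^{-2}$.
\end{lemma}

\begin{proof}
Condition on $g_{t+1},\dots,g_q$, which fixes $E=B_\sigma-F_t$. Apart from a known constant, each coordinate of $F_tv$ is a linear function of $g=(g_1,\dots,g_t)$. On the input $B_\sigma$, it is shifted by the corresponding coordinate of $Ev$. We check the hypothesis of Lemma~\ref{lem:shift}.

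Consider a history whose last answered query is $k\le t$, so that \eqref{eq:regular} holds. Put
\[
Y=W_k(A_k^\top W_k)^{-1},\qquad Z=EY-\tfrac12A_kY^\top EY .
\]
Since $YA_k^\top W_k=W_k$, we get $(ZA_k^\top+A_kZ^\top)W_k=EW_k$. Let $\Gamma_j$ be the $j$-th column of $Z$ divided by $R_j$ for $j\le k$, and let $\Gamma_j=0$ for $k<j\le t$. Then
\[
\sum_{j\le t}R_j(a_j\Gamma_j^\top+\Gamma_ja_j^\top)\,W_k=EW_k .
\]
So shifting $g$ by $\Gamma=(\Gamma_1,\dots,\Gamma_t)$ accounts for the shifts in all the answers of this history. Also $\|\Gamma\|\le\|Z\|_F/R_t\le n^2\Lambda^2\|E\|/R_t$.

Apply Lemma~\ref{lem:shift} and average over $E$, using $\E\|E\|\le n^2R_{t+1}^2$. The distance is at most $n^4\Lambda^2/R_{t+1}\le n^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
For $0\le t<q$, consider the event that query $t+1$ is the first irregular query. It is determined by the $t$-transcript and $a_1,\dots,a_{t+1}$. If the first $t$ queries are regular, then
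\[
\det(A_{t+1}^\top W_{t+1})=\det(A_t^\top W_t)\cdot a_{t+1}^\top\tilde v,\qquad
\tilde v=v_{t+1}-W_t(A_t^\top W_t)^{-1}A_t^\top v_{t+1},
\]
where $\tilde v=v_1$ for $t=0$. Orthonormality of the queries gives $\|\tilde v\|\ge1$.

On the input $F_t$, the vector $a_{t+1}$ is independent of the $t$-transcript and of $A_t$. So by Lemma~\ref{lem:moment} the event has probability at most $1/n$. By Lemma~\ref{lem:mask}, it has probability at most $2/n$ on the input $B_0$. Hence on $B_0$ all $q$ queries are regular with probability at least $1-2q/n\ge9/10$.

Lemma~\ref{lem:mask} with $t=q$ shows that the $q$-transcripts on $B_0=F_q$ and on $B_1$ are within $n^{-2}$. The full transcripts are therefore within $1/10+n^{-2}$. By Lemma~\ref{lem:instance2}, an algorithm for either task would distinguish them with advantage at least $1/3-o(1)$. This is a contradiction.
\end{proof}

\section{Building Coarse Spectral Approximations}\label{sec:coarse}

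In this section we prove Theorem~\ref{thm:coarse}. We first find a finite set of directions that certifies upper bounds by $B$, and then use it in a Newton step.

\subsection{Test Vectors}

Write each $M_i$ as a sum of at most $n$ matrices $aa^\top$. This gives at most $nd$ vectors $a$. Let $\Phi$ contain one unit normal for each hyperplane spanned by some of these vectors. The set $\Phi$ depends only on the dictionary, and $|\Phi|\le(nd)^n$. The proof of the next lemma uses a basis of maximum volume, as in the barycentric spanners of \cite{AK08}.

\begin{lemma}\label{lem:test}
If $G\succeq0$ and $\phi^\top G\phi\le\phi^\top B\phi$ for all $\phi\in\Phi$, then $G\preceq(n^2d/\gamma)B$.
\end{lemma}

\begin{proof}
Write $\cM(w^*)=\sum_kb_kb_k^\top$, where the $b_k$ are multiples of the vectors above. They span $\R^n$. Order them so that $b_1,\dots,b_n$ have the largest absolute determinant, and let $\phi_1,\dots,\phi_n$ be the dual basis. Each $\phi_i$ is a multiple of an element of $\Phi$. Cramer's rule gives $|\phi_i^\top b_k|\le1$ for all $k$, so
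\[
\phi_i^\top G\phi_i\le\phi_i^\top B\phi_i\le\gamma^{-1}\phi_i^\top\cM(w^*)\phi_i\le nd/\gamma .
\]
Any vector $x$ equals $\sum_{i\le n}(b_i^\top x)\phi_i$. By the triangle inequality and Cauchy--Schwarz,
\[
x^\top Gx\le\frac{n^2d}{\gamma}\sum_{i\le n}(b_i^\top x)^2\le\frac{n^2d}{\gamma}\,x^\top Bx. \qedhere
\]
\end{proof}

\subsection{A Newton Step from a Coarse Sketch}

Random products give samples whose covariance is proportional to $BH^{-1}B$, for any positive definite $H$ that we choose. Newton's iteration $H\mapsto\frac12(H+BH^{-1}B)$ converges to $B$. With suitable scaling, such iterations are known to need only about $\log\log\kappa$ steps; see \cite{BX08} for the polar decomposition. We show that the scaled iteration makes progress even with a very poor estimate of $BH^{-1}B$.

Given $H$ and $\lambda$ with $B\preceq H\preceq\lambda B$, the procedure $\mathtt{CoarseStep}(H,\lambda)$ does the following.
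\begin{enumerate}
\item Let $k=\lceil16n\log(nd)/\log\lambda\rceil$. Query $y_j=BH^{-1/2}u_j$ for $k$ independent uniform unit vectors $u_j$.
\item Let $G_*$ maximize the determinant over
\[
\mathcal G=\Big\{G\succeq0:\ \phi^\top G\phi\le n\lambda^{1/4}\max_{j\le k}(\phi^\top y_j)^2\ \text{ for all }\phi\in\Phi\Big\}.
\]
\item Return $H'=\frac12\big(\lambda^{-1/4}H+\lambda^{1/4}\,nG_*\big)$.
\end{enumerate}
Step 2 makes no queries, but it may involve exponentially many constraints.

\begin{lemma}\label{lem:step}
If $\lambda\ge(n^4d/\gamma)^4$, then $B\preceq H'\preceq\lambda^{3/4}B$ with probability at least $1-(nd)^{-n}$.
\end{lemma}

\begin{proof}
Let $S=BH^{-1}B$, so that $0\prec S\preceq B$. We always have $(\phi^\top y_j)^2\le\phi^\top S\phi\le\phi^\top B\phi$. By Lemma~\ref{lem:test}, the convex set $\mathcal G$ is compact and
\[
nG_*\preceq(n^4d/\gamma)\lambda^{1/4}B\preceq\lambda^{1/2}B .
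\]
This gives $H'\preceq\lambda^{3/4}B$.

One coordinate of a uniform unit vector has density at most $\sqrt{n/2\pi}$. So for each $\phi$ and $j$,
\[
\Pr\big[\,n\lambda^{1/4}(\phi^\top y_j)^2<\phi^\top S\phi\,\big]\le\lambda^{-1/8}.
\]
By independence and a union bound, $S\in\mathcal G$ except with probability $(nd)^n\lambda^{-k/8}\le(nd)^{-n}$.

Suppose $S\in\mathcal G$. As in John's theorem, first-order optimality of $G_*$ for $\log\det$ gives $\tr(G_*^{-1}S)\le n$. Hence $S\preceq nG_*$. For $\theta=\lambda^{-1/4}$, expanding $(\theta H-B)H^{-1}(\theta H-B)\succeq0$ gives
\[
B\preceq\tfrac12(\theta H+\theta^{-1}S)\preceq H'. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
Start with $H=\kappa I$ and $\lambda=\kappa$. While $\lambda>\alpha$, apply $\mathtt{CoarseStep}$ and replace $\lambda$ by $\lambda^{3/4}$. Each step is one round, and the number of steps is $T\le1+\log_{4/3}(\log\kappa/\log\alpha)$.

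If $T>n$, we instead read $B$ with $n$ products. Otherwise the failure probability is at most $n(nd)^{-n}\le n^{-2}$. The values of $\log\lambda$ used form a geometric sequence with ratio $3/4$ and all exceed $\log\alpha$. So the number of products is at most $T+64n\log(nd)/\log\alpha$.
\end{proof}

\appendix
\section{Refining a Coarse Approximation}\label{sec:refine}

We prove Lemma~\ref{lem:refine} by the approach of \cite{JSS18,JLMSST23}, using matrix multiplicative weights \cite{AK07}. Since only queries are charged, the inner optimization can be done exactly.

\begin{lemma}\label{lem:mmw}
Suppose $X\preceq A\preceq\beta X$ for a known $X\succ0$ and $\beta\ge1$, and $\gamma A\preceq\cM(w^*)\preceq A$ for some $w^*\ge0$. Let $\eps\in(0,1/2]$ and $\eta=\eps\gamma/(8\beta)$. With probability at least $1-n^{-3}$, one can find $w\ge0$ with $(1-\eps)\gamma A\preceq\cM(w)\preceq A$. This takes $\eta^{-O(1)}\log^2n\log(nd)$ products with $A$, in $\eta^{-O(1)}\log^2n$ rounds.
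\end{lemma}

\begin{proof}
After conjugating by $X^{-1/2}$, we may assume $X=I$. Call $w\ge0$ feasible if $\cM(w)\preceq\beta I$. For feasible $w$, define the $2n\times2n$ block diagonal matrix
\[
G(w)=\beta^{-1}\operatorname{diag}\big(\cM(w)-A,\ \gamma A-\cM(w)\big).
\]
Then $\|G(w)\|\le1$. The vector $w^*$ is feasible, and $G(w^*)\preceq0$.

Let $T=\lceil\eta^{-2}\log(2n)\rceil$. For $t=1,\dots,T$, put
\[
Y_t=\operatorname{diag}(Y_t^+,Y_t^-)=\exp\Big(\eta\sum_{i<t}G(w_i)\Big).
\]
Suppose we have estimates of all the numbers $Y_t^\pm\bullet M_i$ with relative error $\eta$. Up to a term independent of $w$, they determine $Y_t\bullet G(w)$ for every feasible $w$ with error at most
\[
\eta\beta^{-1}(Y_t^++Y_t^-)\bullet\cM(w)\le\eta\tr Y_t .
\]
Let $w_t$ be a feasible minimizer of the estimate. Comparing with $w^*$ gives $Y_t\bullet G(w_t)\le2\eta\tr Y_t$.

The Golden--Thompson inequality and $e^{\eta G}\preceq(1+\eta^2)I+\eta G$ give $\tr Y_{t+1}\le e^{3\eta^2}\tr Y_t$. So the average $\bar w$ of the $w_t$ satisfies
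\[
\lambda_{\max}(G(\bar w))\le3\eta+\frac{\log(2n)}{\eta T}\le4\eta .
\]
Since $I\preceq A$, this implies $(1-\eps/2)\gamma A\preceq\cM(\bar w)\preceq(1+\eps/2)A$. We return $\bar w/(1+\eps/2)$.

It remains to compute the estimates. Each $Y_t^\pm$ equals $\exp(S)$, where $\|S\|\le\eta T$ and a product with $S$ costs one product with $A$. A Taylor polynomial $p$ of $e^{x/2}$ of degree $O(\eta T+\log(1/\eta))$ satisfies
\[
(1-\eta/3)e^S\preceq p(S)^2\preceq(1+\eta/3)e^S .
\]
Compute $p(S)g$ in parallel for $O(\eta^{-2}\log(ndT))$ fresh Gaussian vectors $g$. Apply Fact~\ref{fact:trace} with accuracy $\eta/3$ to each $p(S)M_ip(S)$, and take a union bound over all $2dT$ estimates. Multiplying the number of iterations, the degree and the number of vectors gives the query bound. The first two factors give the round bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $u=\lceil\log_2\alpha\rceil$. If $u\ge n$, read $B$ in one round and find $w$ directly. Otherwise put $B_i=B+2^{-i}H$. Each $B_i$ satisfies $\gamma B_i\preceq\cM(w^*)+2^{-i}H\preceq B_i$, so the dictionary $\cM\cup\{H\}$ approximates it with the same $\gamma$.

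We maintain $X_i$ with $(\gamma/2)B_i\preceq X_i\preceq B_i$, starting from $X_0=H$. Since $B_i/2\preceq B_{i+1}\preceq B_i$, we have $X_i/2\preceq B_{i+1}\preceq(2/\gamma)X_i$. So Lemma~\ref{lem:mmw}, with $\beta=4/\gamma$, accuracy $1/2$ and the enlarged dictionary, produces $X_{i+1}$.

Finally $B_u/2\preceq B\preceq B_u$, so $X_u/2\preceq B\preceq(2/\gamma)X_u$. One more call, with the dictionary $\cM$ and accuracy $\eps$, produces $w$. There are $u+1\le n$ calls, so the failure probability is at most $n^{-2}$.
\end{proof}

\end{document}
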